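# THE IGNORANT MONOPOLIST BEYOND DICHOTOMIES: FOUR SLOPES SINGLE OUT THE NORMAL AMONG THIN-TAILED LOG-CONCAVE ERRORS

Claude

*Autonomous unpublished manuscript*

Trefler (1993) showed that, with an additive, bounded, log-concave error, a larger action is more informative about a slope that takes two values. He asked whether this holds for more values. I show that every such error density fails on some set of four slopes, while the uniform succeeds on every set of three. More generally, among log-concave densities with tails thinner than $e^{-C|y|\log|y|}$ for every $C$, only the normal succeeds on every set of four. The tail condition is sharp, and without it no finite number of slopes is decisive.

## 1. INTRODUCTION

A firm that wants to learn its demand needs to know which prices teach it the most. When demand is linear with a known intercept, the firm in effect observes $y=x\theta+\varepsilon$, where $x$ is its action, $\theta$ is the unknown slope, and $\varepsilon$ is an error. Raising $x$ pulls the candidate demand curves apart, so it seems that a larger action must be more informative.

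This reasoning has been justified in two leading cases. Grossman, Kihlstrom, and Mirman (1977) allowed any set of slopes but required a normal error. Trefler (1993, Theorem 5) allowed any bounded error with a monotone likelihood ratio but only two slopes; see also Mirman, Samuelson, and Urbano (1993). Trefler left open whether his dichotomy theorem extends to more than two values of $\theta$.

My main result is that *among log-concave error densities with thin tails, the normal is the only one for which a larger action is more informative on every set of four slopes*. A tail is thin if it is not eventually bounded below by $e^{-C|y|\log|y|}$ for any $C$. Bounded errors have thin tails, so the dichotomy theorem extends to four slopes for none of the densities it covers. In each case the failure can be exhibited with just two decisions.

Neither the number four nor the tail rate can be improved. The uniform error succeeds on all sets of three slopes, although a normal error truncated to a bounded interval does not. For each $C>0$ there is a log-concave error on the positive half-line with $\log h(y)\sim-Cy\log y$ that succeeds for any number of slopes. Finally, for every $n$ there is a log-concave error with exponential tails that succeeds on all sets of $n$ slopes and fails on some larger finite set.

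The closest earlier work is in statistics and concerns the two extremes. Lehmann (1988) showed that shrinking a log-concave error helps in all monotone decision problems, which covers two-point parameter sets. When the parameter set is the whole line, Boll's (1955) convolution theorem implies that shrinking the error always helps if and only if the error is self-decomposable; see Stone (1961), Lehmann's discussion of the uniform case, and Torgersen (1991). Self-decomposable laws are infinitely divisible, and a nondegenerate, nonnormal, infinitely divisible law cannot decay faster than every $e^{-C|y|\log|y|}$ (Sato 1999, Theorem 26.1).

Thus the special role of the normal is classical when the parameter set is the whole line. A compactness argument then shows that each bounded error density fails on *some* finite set, but gives no bound on its size. What is new here is that four points always suffice under thin tails, that three do not, and that no bound exists in general. Because two decisions suffice, the four-point result also applies to the weaker comparison of experiments by binary-action problems studied by Chen (2025).

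Section 2 describes the model and Section 3 states the results on informativeness. Section 4 carries them into the infinite-horizon problem and shows that a sufficiently impatient decision maker may experiment downwards. Section 5 gives examples. The longer proofs are collected in the Appendix.

## 2. THE DECISION PROBLEM

I use the scalar, additive version of Trefler's model. The slope lies in a finite set $\Theta=\{\theta_1,\dots,\theta_n\}\subset\mathbb R$. In each period the decision maker chooses $x$ from a compact set $X\subset[0,\infty)$ and observes $y=x\theta+\varepsilon$. The errors are independent over time, with density $h$ and distribution function $H$. The reward $r(x,y,\theta)$ is bounded and continuous, $u(x,\mu)$ is its expectation under the belief $\mu$, and $\delta\in(0,1)$ is the discount factor. Writing $\tilde\mu$ for the posterior, the value function solves

$$V(\mu)=\max_{x\in X}\{u(x,\mu)+\delta\,\mathbf E[V(\tilde\mu)\mid\mu,x]\}.\tag{1}$$

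The expected value of information is $I(x;\mu,r)=\mathbf E[V(\tilde\mu)\mid\mu,x]-V(\mu)$.

It is convenient to begin with a static problem. A *decision* is a vector $c\in\mathbb R^n$, where $c_i$ is the payoff in state $\theta_i$ multiplied by the prior probability of that state. Someone who observes $y$ and then chooses from a finite set $A$ of decisions obtains

$$J_A(x)=\int\max_{c\in A}\sum_i c_i\,h(y-x\theta_i)\,dy .$$

Action $x$ is *sufficient* for $x'$ if a stochastic kernel that does not depend on $\theta$ transforms the outcome distribution under $x$ into that under $x'$. By Blackwell's (1953) theorem, this holds if and only if $J_A(x)\ge J_A(x')$ for every finite $A$.

**DEFINITION.** *A reversal on $\Theta$ consists of a finite set $A$ and actions $0<x'<x$ with $J_A(x')>J_A(x)$. It is binary if $A=\{0,c\}$. The density $h$ is $n$-monotone if there is no reversal on any $\Theta$ with at most $n$ elements.*

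Translating, rescaling, or reflecting the error does not affect $n$-monotonicity. If $h$ is $n$-monotone and $\Theta$ has at most $n$ elements, then $I$ is nondecreasing in $x$ for all priors and rewards (Trefler 1993, Lemma 2). Section 4 proves the converse. A location family has a monotone likelihood ratio exactly when $h$ is log-concave. For densities, then, the dichotomy theorem says that every log-concave $h$ with bounded support is 2-monotone.

The error is *self-decomposable* if for each $\rho\in(0,1)$ it has the same distribution as $\rho\varepsilon+Z$ for some $Z$ independent of $\varepsilon$. Such an error is $n$-monotone for all $n$: with $\rho=x'/x$, the variable $\rho y+Z$ is distributed as the outcome of $x'$. The normal is an example.

## 3. MONOTONICITY OF THE EXPECTED VALUE OF INFORMATION

The first result needs no likelihood ratio assumption.

**THEOREM 1 (Bounded Errors).** *Let $h$ be positive almost everywhere on a bounded interval and zero outside it. Then there is a binary reversal on a set of four slopes.*

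The main result replaces boundedness with a condition on the rate of decay.

**DEFINITION.** *The right tail of $h$ is thin if*

$$\liminf_{y\to\infty}\frac{\log h(y)}{y\log y}=-\infty,$$

*where $\log0=-\infty$. The left tail is thin if the same holds for $h(-y)$.*

**THEOREM 2 (Four Slopes).** *Let $h$ be log-concave with both tails thin. Then $h$ is 4-monotone if and only if it is normal. If it is not normal, there is a binary reversal on a set of four slopes.*

The proof rests on a simple test. Let $h$ be log-concave, and take its support $\{h>0\}$ to be an open interval. A *combination* is an expression

$$g(y)=\sum_i c_i\,h(z_i+y),$$

where each of the finitely many distinct points $z_i$ lies in the support or equals zero. Put $D(g)=\sum_i c_iz_ih(z_i)$.

**LEMMA 1.** *If $y\,g(y)\ge0$ for all $y$ and $D(g)>0$, then there is a binary reversal on $\Theta=\{-z_i\}$.*

PROOF. Let $A=\{0,c\}$. Choosing $c$ exactly when $y>0$ yields

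$$J_A(x)\ge\sum_i c_i\,[1-H(xz_i)].$$

Equality holds at $x=1$ because $g(y)$ has the sign of $y$. The right side has derivative $-D(g)<0$ at $x=1$. Hence $J_A(x')>J_A(1)$ for $x'$ slightly below one. $\square$

For a nonnormal error with thin tails and unbounded support, the Appendix finds three points that meet the conditions of Lemma 1, except on a half-line away from the origin. A fourth, distant point corrects the sign on that half-line. Thinness is what allows it to do so at little cost to $D(g)$.

The next two theorems show that neither the fourth point nor the tail condition can be dispensed with.

**THEOREM 3 (Three Slopes).** *(i) The uniform density is 3-monotone. (ii) Let $h$ be log-concave, and suppose its limit at a finite endpoint of the support lies strictly between $0$ and $\sup h$. Then there is a binary reversal on a set of three slopes.*

A log-concave density that tends to its supremum at both endpoints is constant. So among log-concave densities bounded away from zero on their support, the uniform is the only 3-monotone one.

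**THEOREM 4 (Thicker Tails).** *(i) For every $C>0$ there is a log-concave density on $(0,\infty)$ with $\log h(y)\sim-Cy\log y$ that is $n$-monotone for all $n$.*

*(ii) Let $\lambda(y)=e^y/(1+e^y)^2$ be the logistic density. For every $n$ and all sufficiently small $\omega>0$, the density*

$$h(y)=(1-\omega)\lambda(y)+\omega\lambda(y-1)$$

*is log-concave and $n$-monotone, but has a reversal on some larger finite set of slopes.*

## 4. DIRECTION OF EXPERIMENTATION

A reversal is a static notion, while $I$ is defined by the solution of (1). The next theorem connects them. By rescaling $\Theta$, the larger action in a reversal may be taken to be one. Let $a^{NL}(\mu)$ denote the nonlearning action, which maximizes $u(x,\mu)$.

**THEOREM 5 (Downward Experimentation).** *Suppose $J_A(x')>J_A(1)$ for some finite $\Theta$ and $A$ and some $x'\in(0,1)$. Let $X=[0,1]$ and let $\mu$ be any prior with full support.*

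*(i) For every $\delta\in(0,1)$ there is a reward with $I(x';\mu,r)>I(1;\mu,r)$.*

*(ii) For every sufficiently small $\delta$ there is a reward for which $a^{NL}(\mu)$ is unique and every optimal action at $\mu$ is strictly smaller than $a^{NL}(\mu)$.*

By part (i), at any discount factor, $n$-monotonicity is equivalent to the conclusion of the dichotomy theorem holding on all sets of at most $n$ slopes. The rewards in Theorem 5 are constructed. They belong to the class over which Trefler's results are stated, but I do not claim that they are conventional profit functions.

## 5. THE IGNORANT MONOPOLIST

*Example 1.* A monopolist sets a price $x$, and demand net of its intercept is $x\theta+\varepsilon$. The error is uniform on $(0,1)$, and the slopes $-1,-2,-3,-4$ are equally likely. After observing demand she chooses between two plans. One suits the odd slopes and the other suits the even slopes. Adding the lengths of the relevant intervals shows that her probability of choosing correctly is

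$$\frac{1+x}{2}\quad\text{for }0\le x\le\tfrac13,\qquad\quad\frac{3-x}{4}\quad\text{for }\tfrac13\le x\le\tfrac12 .$$

Raising the price from $1/3$ to $1/2$ reduces the overlap between the demand distributions, yet it lowers this probability from $2/3$ to $5/8$. By Theorem 3, no such example exists with three slopes.

*Example 2.* A normal error allows negative demand, so it is tempting to truncate it to a bounded interval. However wide that interval is, Theorem 3 gives a reversal on three slopes. In the problem constructed in the proof, the larger action has no informational value at all, while the smaller one has positive value.

*Example 3.* Let $h(y)$ be proportional to $\exp(-|y|^k)$ with $k\ge1$. For $k>1$ both tails are thin. For $k=1$ the error is self-decomposable, because $(1+\rho^2t^2)/(1+t^2)=\rho^2+(1-\rho^2)/(1+t^2)$ is a characteristic function. Hence $h$ is 4-monotone exactly when $k=1$ or $k=2$.

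## 6. CONCLUSIONS

Trefler's dichotomy theorem extends to three slopes for some of the densities it covers and to four slopes for none. Among thin-tailed log-concave errors, asking that larger actions be more informative on all sets of four slopes is the same as assuming normality. With thicker tails, monotonicity on sets of any given size does not imply monotonicity on all finite sets. The slopes in these counterexamples depend on the error, so the results do not rule out monotonicity on a particular set of slopes or over a restricted range of actions. I have not characterized all 3-monotone densities.

## APPENDIX

**PROOF OF THEOREM 1 (Bounded Errors).** Normalize the interval to $(-1,1)$. Choose distinct Lebesgue points $z_1,z_2\in(-1,1)$ of $h$ with $h(z_j)>0$. For $\eta>0$ let $\rho=1/(1+\eta)$. I claim that for some $\eta$ there is no measurable $\varphi:\mathbb R\to[0,1]$ satisfying

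$$\int\varphi(y)h(y+z)\,dy=1-H(\rho z)\qquad\text{for }z\in\{-1-\eta,\ z_1,\ z_2,\ 1+\eta\}.\tag{2}$$

Suppose there is such a $\varphi$ for every $\eta$. The equation for $z=1+\eta$ forces $\varphi=0$ almost everywhere on $(-2-\eta,-\eta)$. The equation for $z=-1-\eta$ forces $\varphi=1$ almost everywhere on $(\eta,2+\eta)$. Since $h(\cdot+z_j)$ vanishes outside $(-2,2)$, subtracting $1-H(z_j)$ from the remaining equations gives

$$\int_{-\eta}^{\eta}\big(\varphi(y)-\mathbf 1_{y>0}\big)h(y+z_j)\,dy=H(z_j)-H(\rho z_j),\qquad j=1,2.$$

Let $b_\eta=\int_{-\eta}^\eta(\varphi(y)-\mathbf 1_{y>0})\,dy$. Because $z_j$ is a Lebesgue point, as $\eta\to0$ the left side is $h(z_j)b_\eta+o(\eta)$ and the right side is $\eta z_jh(z_j)+o(\eta)$. So $b_\eta/\eta$ converges to both $z_1$ and $z_2$. This contradiction proves the claim.

Fix $\eta$ as in the claim, and let $\Theta$ consist of the negatives of the four points in (2). As $\varphi$ varies, the left sides of (2) trace out a convex subset of $\mathbb R^4$. This set is compact, by weak* compactness of the set of functions $\varphi$, and it omits the vector of right sides. Strict separation gives $c\in\mathbb R^4$ with

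$$\sum_i c_i[1-H(-\rho\theta_i)]>\int\Big(\sum_i c_ih(y-\theta_i)\Big)^+dy .$$

With $A=\{0,c\}$, the left side is at most $J_A(\rho)$ and the right side is $J_A(1)$. $\square$

For the next two proofs, let $h$ be log-concave with support $(0,\infty)$ or $\mathbb R$, and write $\ell=\log h$. For $z$ in the support define

$$L_z(y)=h(z+y)/h(z),\qquad\text{so that}\quad L_z(0)=1,\quad D(L_z)=z .$$

If $z<z'$, concavity of $\ell$ implies that $L_{z'}/L_z$ is nonincreasing on the set where $L_z>0$. In particular,

$$y\,[L_z(y)-L_{z'}(y)]\ge0\qquad\text{for all }y.\tag{3}$$

**LEMMA 2.** *Suppose also that the right tail of $h$ is thin. Let $g$ be a combination on three points $z_1<z_2<z_3$ such that $D(g)>0$, $g\ge0$ on $(0,\infty)$, and $g\le0$ on $(-d,0)$ for some $d>0$. Then there is a binary reversal on a set of four slopes.*

PROOF. Reduce $d$ so that $z_3-d$ is in the support. There is a constant $K>0$ with $g\le KL_{z_3}$ on $(-\infty,0)$. This follows from (3) for points in the support, and a term at the endpoint zero vanishes for $y<0$. For $b>z_3+1$ set

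$$\eta=\frac{D(g)}{2(b-z_3)},\qquad\tilde g=g+\eta\,(L_{z_3}-L_b).$$

Then $D(\tilde g)=D(g)/2>0$, and (3) gives $y\,\tilde g(y)\ge0$ for $y>-d$. For $y\le-d$, monotonicity of $L_b/L_{z_3}$ gives

$$\tilde g(y)\le L_{z_3}(y)\Big[K+\eta-\eta\,\frac{L_b(-d)}{L_{z_3}(-d)}\Big].$$

If $L_b(-d)/b$ is unbounded as $b\to\infty$, the bracket is negative for some $b$, and Lemma 1 applies to $\tilde g$.

Otherwise there are $K'\ge1$ and $b_0>d+1$ such that $h(b)\ge h(b-d)/(K'b)$ for all $b\ge b_0$. Iterating this inequality at most $b/d$ times yields

$$h(b)\ge(K'b)^{-b/d}\min_{[b_0-d,\,b_0]}h ,$$

which contradicts thinness. $\square$

**PROOF OF THEOREM 2 (Four Slopes).** The normal is self-decomposable and hence 4-monotone. Let $h$ be nonnormal. Theorem 1 covers bounded support. After a translation and a reflection, three cases remain. In each I construct a combination satisfying Lemma 2.

*Case 1: the support is $(0,\infty)$ and $h(0+)>0$.* Use the points $0,1,2$ and let

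$$g(y)=\frac{3\,h(y)}{2\,h(0+)}-\frac32L_1(y)+L_2(y).$$

Then $D(g)=1/2$, and $g(y)\to-1/2$ as $y\uparrow0$. For $y>0$, log-concavity gives $h(1+y)/h(y)\le h(1)/h(0+)$. Hence $L_1(y)\le h(y)/h(0+)$ and $g(y)\ge0$.

*Case 2: the support is $(0,\infty)$ and $h(0+)=0$.* For $a\in(0,1)$ let

$$g=\tfrac12L_a-\tfrac32L_1+L_2,\qquad\text{so that}\quad D(g)=\tfrac{1+a}2>0 .$$

Put $\Lambda=\log L_a(1)$, which tends to infinity as $a\downarrow0$. By concavity, $L_a(y)\ge e^{\Lambda y}$ on $[0,1]$ and $L_a(y)\le e^{\Lambda y}$ for $y<0$. The function $L_2-\frac32L_1$ equals $-1/2$ at zero and has a Lipschitz constant $K$ on $[-1/2,1]$ that does not involve $a$. Choose $a$ so small that $\Lambda>2K$ and $L_a(1)\ge3L_1(1)$.

On $[0,1]$ we have $g(y)\ge(\Lambda/2-K)y\ge0$. On $[1,\infty)$ we have $L_a\ge3L_1$, because $L_a/L_1$ is nondecreasing, so again $g\ge0$. For $y<0$ close to zero, $g(y)\le K|y|+(e^{\Lambda y}-1)/2<0$.

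*Case 3: the support is $\mathbb R$.* Thinness and concavity imply that the one-sided derivatives of $\ell$ tend to $+\infty$ on the left and to $-\infty$ on the right. The argument has three steps.

*Step 1: choosing two distant points.* For $\kappa>0$ let $a$ minimize $\sqrt{h(t)}-\kappa t$ over $t\le0$. The minimum value tends to zero with $\kappa$, so $a\to-\infty$. Once $a<-1$, minimality gives

$$L_a(y)\ge\big((1+Py/2)^+\big)^2\quad\text{for }|y|\le1,\qquad\text{where }P=2\kappa/\sqrt{h(a)} .$$

Thus the right derivative of $\ell$ at $a$ is at least $P$ and the left derivative is at most $P$. By concavity $\ell'(a)=P$, and therefore $P\to\infty$ as $\kappa\to0$.

For all real $t$ we have $((1+t/2)^+)^2\ge1+t+\frac14\min(t^2,|t|)$. Apply this with $t=Py$ and $P\ge1$, and argue symmetrically on the right. We obtain points $a\to-\infty$ and $b\to\infty$, with $\ell'(a)=P\to\infty$ and $\ell'(b)=-Q\to-\infty$, such that

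$$L_a(y)\ge1+Py+\tfrac14Py^2,\qquad L_b(y)\ge1-Qy+\tfrac14Qy^2\qquad\text{for }|y|\le1.\tag{4}$$

*Step 2: a nonnegative combination.* Fix a point $m$ at which $\ell$ is differentiable. Let $s=\ell'(m)$ and $R=\min(P,Q)$. Take $a<m<b$ as in Step 1 with $R>|s|$, and define

$$p=\frac{Q+s}{P+Q}\in(0,1),\qquad G=pL_a+(1-p)L_b-L_m .$$

Since $pP-(1-p)Q=s$, we have $G(0)=G'(0)=0$. I show that $G\ge0$ everywhere when $R$ is large.

By concavity, $L_m(y)\le e^{sy}$. For $|y|\le1$ this is at most $1+sy+\frac12s^2e^{|s|}y^2$, so (4) gives

$$G(y)\ge\big(\tfrac14R-\tfrac12s^2e^{|s|}\big)y^2\ge0 .$$

Next, $pL_a(1)\ge pP\ge R/2-|s|\ge e^{|s|}\ge L_m(1)$ for large $R$. Since $L_a/L_m$ is nondecreasing, $G\ge0$ on $[1,\infty)$. In the same way, $(1-p)L_b(-1)\ge(1-p)Q\ge R/2-|s|\ge L_m(-1)$. Since $L_b/L_m$ is nonincreasing, $G\ge0$ on $(-\infty,-1]$.

*Step 3: using nonnormality.* If the points $(m,\ell'(m))$ all lay on one line, then $\ell$ would be quadratic and $h$ would be normal. So fix three of these points that are not collinear, and choose one pair $a,b$ for which Step 2 applies to all three. At least one of the three, say $(m,s)$, is off the line through $(a,P)$ and $(b,-Q)$. Because $s=pP+(1-p)(-Q)$, it follows that

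$$D(G)=pa+(1-p)b-m\neq0 .$$

Reflecting the error preserves the hypotheses and the nonnegativity of $G$, and changes the sign of $D(G)$. So assume $D(G)>0$. Let $g=G+\eta(L_a-L_b)$ with $0<\eta<D(G)/(b-a)$. Then $D(g)>0$, and $g\ge0$ on $(0,\infty)$ by (3). Also $g(0)=0$ and $g'(0)=\eta(P+Q)>0$, so $g<0$ just to the left of zero. Lemma 2 applies. $\square$

**PROOF OF THEOREM 3 (Three Slopes).** (i) Let $h$ be uniform on $(0,1)$ and let $\theta_1<\theta_2<\theta_3$. Put $d_1=\theta_2-\theta_1$ and $d_2=\theta_3-\theta_2$. For a set $S$ of indices let $\phi_S=\max_{c\in A}\sum_{i\in S}c_i$. Then $\phi_{S\cup T}\le\phi_S+\phi_T$ for disjoint $S$ and $T$. The integrand in $J_A$ equals $\phi_S$ when $S$ is the set of slopes compatible with $y$.

For $x(d_1+d_2)\le1$, adding the lengths of the resulting intervals gives

$$J_A(x)=\phi_{123}+xd_1(\phi_1+\phi_{23}-\phi_{123})+xd_2(\phi_{12}+\phi_3-\phi_{123}).$$

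For $x(d_1+d_2)\ge1$ it gives

$$J_A(x)=\phi_1+\phi_2+\phi_3-(1-xd_1)^+(\phi_1+\phi_2-\phi_{12})-(1-xd_2)^+(\phi_2+\phi_3-\phi_{23}).$$

Both expressions are nondecreasing in $x$.

(ii) After a translation and a reflection, the left endpoint is zero and $0<h(0+)<\sup h$. By log-concavity, $h$ is strictly increasing on $(0,2x]$ for some $x>0$. Let $R(t)=h(t)/h(2t)$. Then $R(x)<1$ and $R(0+)=1$, so $R(x')>R(x)$ for some $x'\in(0,x)$. Take

$$\Theta=\{0,1,2\},\qquad c=\big(-R(x),\ 1,\ -h(x)/h(0+)\big),\qquad A=\{0,c\}.$$

Log-concavity gives $h(y-x)\le R(x)h(y)$ for $y\le2x$, and $h(y-x)\le h(y-2x)h(x)/h(0+)$ for $y>2x$. Hence $J_A(x)=0$. Under action $x'$, the sum $\sum_ic_ih(y-x'\theta_i)$ tends to $h(2x')[R(x')-R(x)]>0$ as $y\uparrow2x'$. Hence $J_A(x')>0$. $\square$

**PROOF OF THEOREM 4 (Thicker Tails).** (i) Let $\varepsilon$ be the sum of the points of a Poisson process on $(0,1)$ with intensity $dv/v$. Its density is proportional to Dickman's function $\psi$ (Arratia, Barbour, and Tavaré 2003, Chapter 4). This function is continuous and nonincreasing on $[0,\infty)$ and equals one on $[0,1]$, and $-\psi'/\psi$ is increasing on $(1,\infty)$ (Hildebrand 1986, Lemma 1). So $\psi$ is log-concave. Moreover, $\log\psi(y)\sim-y\log y$ (de Bruijn 1951).

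The sum of the points in $(0,\rho)$ is distributed as $\rho\varepsilon$ and is independent of the sum of the others. So $\varepsilon$ is self-decomposable, and $\varepsilon/C$ has the required properties.

(ii) Let $q=\omega/(1-\omega)$ and assume $q<1/e$. I verify the three assertions in turn.

*Log-concavity.* Let $F(y)=e^y/(1+e^y)$, so that $F'=\lambda$, $|\lambda'|\le\lambda$, and $(\log\lambda)''=-2\lambda$. Direct calculation gives $\log h=\log\lambda+\Phi(F)$, where

$$\Phi(t)=\log\big[1-\omega+\omega e^{-1}(1-t+t/e)^{-2}\big].$$

On $[0,1]$, both $\Phi'$ and $\Phi''$ are uniformly $O(\omega)$. Hence $(\log h)''=-2\lambda+O(\omega)\lambda<0$ for small $\omega$.

*$n$-monotonicity.* Two preliminary facts are needed. The first is that there is a constant $K_n$, depending only on $n$, such that every linear combination $f$ of $2n$ translates of $\lambda$ satisfies

$$|f'(y)|\le K_n\int_{-1}^1|f(y+t)|\,dt\qquad\text{for all }y.\tag{5}$$

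It suffices to take $y=0$. The translates have the form $b_ke^t/(1+b_ke^t)^2$ with $b_k>0$. Let $S(t)=\prod_k[(1+b_ke^t)/(1+b_k)]^2$. Then $S(0)=1$ and $0\le S'/S\le4n$, so $S\le e^{4n}$ on $[-1,1]$. The product $fS$ lies in the fixed finite-dimensional space of polynomials in $e^t$ of degree at most $4n$. Hence $|(fS)(0)|$ and $|(fS)'(0)|$ are bounded by a constant, depending only on $n$, times $\int_{-1}^1|fS|$. Since $f'(0)=(fS)'(0)-S'(0)(fS)(0)$, inequality (5) follows.

The second fact is the identity

$$(y\,h(y))'=\int_0^\infty[2h(y)-h(y+v)-h(y-v)]\,\nu(v)\,dv+\sum_{j\ge1}(-1)^{j-1}q^j\,h'(y-j),\tag{6}$$

where $\nu(v)=\sum_{k\ge1}ke^{-kv}$. The integral converges absolutely in $L^1(dy)$, because $h''$ is integrable and $\int_0^\infty v^2\nu(v)\,dv<\infty$. To prove (6), recall that the logistic characteristic function is $\hat\lambda(t)=\prod_{k\ge1}(1+t^2/k^2)^{-1}$. Therefore

$$-t\hat\lambda'(t)=\hat\lambda(t)\sum_{k\ge1}\frac{2t^2}{k^2+t^2}=\hat\lambda(t)\int_0^\infty2(1-\cos tv)\,\nu(v)\,dv .$$

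This is the Fourier transform of (6) with $\lambda$ in place of $h$ and the series omitted. Applying that identity to both components of $h$ leaves the remainder $\omega\lambda'(y-1)$. This equals the series in (6), since telescoping gives $\omega\lambda(y-1)=\sum_{j\ge1}(-1)^{j-1}q^jh(y-j)$.

Now fix $\Theta$ with $n$ elements and a finite set $A$. The function $J_A$ is continuous, so it suffices to show that its lower right derivative is nonnegative at each $x>0$. The bound on $\omega$ obtained below does not depend on $\Theta$, so by rescaling we may take $x=1$.

Let $\Gamma(y)=(h(y-\theta_i))_i$. Let $c(y)$ be a measurable maximizer of $c\cdot\Gamma(y)$ over $A$, and put $U(y)=c(y)\cdot\Gamma(y)$. Holding the rule $c(\cdot)$ fixed as $x$ rises shows that the lower right derivative is at least

$$\Delta=-\int\sum_ic_i(y)\,\theta_i\,h'(y-\theta_i)\,dy .$$

The function $U$ is Lipschitz and decays exponentially, and $U'(y)=c(y)\cdot\Gamma'(y)$ almost everywhere. Hence $\int U'=0$ and $\int(yU)'=0$. Adding the latter integral to $\Delta$ gives

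$$\Delta=\int\sum_ic_i(y)\,\frac{d}{dy}\big[(y-\theta_i)h(y-\theta_i)\big]\,dy .$$

Define the loss from misreading the outcome by $v$:

$$B(v)=\int\big[U(y+v)-c(y)\cdot\Gamma(y+v)\big]\,dy\ \ge0 .$$

Substituting (6) and using $\int U'=0$ yields

$$\Delta=\int_{-\infty}^\infty B(v)\,\nu(|v|)\,dv+\sum_{j\ge1}(-1)^{j-1}q^jE_j,\qquad E_j=\int[c(y+j)-c(y)]\cdot\Gamma'(y)\,dy .$$

For any $c,c'\in A$, the quantity $|(c-c')\cdot\Gamma|$ is at most $(U-c\cdot\Gamma)+(U-c'\cdot\Gamma)$. For each $y$, apply (5) to $f=[c(y+j)-c(y)]\cdot\Gamma$, and then integrate over $y$. Since $\nu(v)\ge e^{-v}$, this gives

$$|E_j|\le K_n\int_{-1}^1[B(t-j)+B(t)]\,dt\le2K_ne^{j+1}\int B(v)\,\nu(|v|)\,dv .$$

Thus $\Delta\ge0$ whenever $2eK_n\sum_{j\ge1}(eq)^j\le1$, which holds for small $\omega$.

*Failure on a larger set.* I use two classical results.

(a) For experiments given by densities on the line, sufficiency on every finite subset of the parameter set implies sufficiency on the whole set (Le Cam 1964; Torgersen 1991, Chapter 6).

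(b) If $\varepsilon$ and $\varepsilon'$ have densities and $\theta+\varepsilon$ is sufficient for $\theta+\varepsilon'$ on the parameter set $\mathbb R$, then $\varepsilon'$ is distributed as $\varepsilon+Z$ with $Z$ independent of $\varepsilon$ (Boll 1955; see Lehmann 1988).

Suppose $h$ had no reversal on any finite set. Applying (a) and (b) with $\varepsilon'=\varepsilon/\rho$ shows that $h$ is self-decomposable, and hence infinitely divisible (Sato 1999, Proposition 15.5). But $\hat h(t)=\hat\lambda(t)(1+qe^{it})/(1+q)$, so

$$\hat h(t)\exp\Big\{\sum_{j\text{ even}}\frac{q^j}{j}(e^{ijt}-1)\Big\}=\hat\lambda(t)\exp\Big\{\sum_{j\text{ odd}}\frac{q^j}{j}(e^{ijt}-1)\Big\},$$

where $j$ runs over the positive integers. Both sides would be infinitely divisible characteristic functions. The Lévy measure of the left side has an atom at $2$. That of the right side does not, because the logistic Lévy measure has a density. This contradicts the uniqueness of the Lévy measure. $\square$

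**PROOF OF THEOREM 5 (Downward Experimentation).** Let $\mathcal W=\{(c_i/\mu_i)_i:c\in A\}$, and let $M$ bound the absolute values of the coordinates of its elements. For a belief $\pi$ put $W(\pi)=\max_{w\in\mathcal W}w\cdot\pi$. Then $\mathbf E[W(\tilde\mu)\mid\mu,x]=J_A(x)$.

Let $\tau(x)=\max_i\int|h(y-x\theta_i)-h(y)|\,dy$, which is continuous with $\tau(0)=0$. For every $\pi$,

$$W(\pi)\le\mathbf E[W(\tilde\pi)\mid\pi,x]\le W(\pi)+M\tau(x).\tag{7}$$

For $\eta\in(0,x')$, choose a continuous path $\gamma$ from $[0,1]$ into the convex hull of $\mathcal W$ with two properties. It visits every element of $\mathcal W$ during $[0,\eta]$, and on $[\eta,1]$ it equals a fixed $w^*$ with $w^*\cdot\mu=W(\mu)$.

(i) Let $r(x,y,\theta_i)=\gamma_i(x)-\delta M\tau(x)/(1-\delta)$. Let $T$ be the operator on the right side of (1), and let $V_0=W/(1-\delta)$. By (7),

$$V_0-\frac{\delta M}{1-\delta}\max_{[0,\eta]}\tau\ \le\ TV_0\ \le\ V_0 .$$

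Since $T$ is a contraction with modulus $\delta$, $V$ converges uniformly to $V_0$ as $\eta\to0$. Therefore

$$I(x';\mu,r)-I(1;\mu,r)\ \to\ \frac{J_A(x')-J_A(1)}{1-\delta}>0 .$$

(ii) Fix $\eta$ and let $r(x,y,\theta_i)=\gamma_i(x)+\delta^2x$. Then $u(x,\mu)\le W(\mu)+\delta^2x$, with equality on $[\eta,1]$. So the unique nonlearning action is $a^{NL}(\mu)=1$. By (1), $V=W+O(\delta)$ uniformly as $\delta\to0$. The maximand in (1) at $x'$ therefore exceeds its value at $1$ by

$$\delta\,[J_A(x')-J_A(1)]+O(\delta^2),$$

which is positive for small $\delta$. Hence every optimal action is less than one. $\square$
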